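# Gaussian Mixture Models with unknown full covariances: convex recovery at any separation and the resolution limit of sparse regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate Gaussian Mixture Models (GMMs) whose number of components, weights, means and full covariance matrices are all unknown. We introduce a Beurling-LASSO (BLASSO) over complex measures that fits the empirical moment generating function on $(1+\mathrm i)\mathbb R^d$, with a penalty weighted by the means. For every fixed finite mixture, under a tuning that does not depend on the mixture, its solutions have exactly the right number of atoms with probability tending to one. They estimate all parameters at a rate arbitrarily close to $n^{-1/2}$. The underlying bounds are non-asymptotic. In fixed dimension, for bounded parameters and weights that are not too small, they allow $s$ components to be as close as a constant times $s^2(\ln n)^{-1/4}$. The factor $s^2$ becomes $\sqrt{\ln 2s}$ for separated means or diagonal covariances.

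We then determine how far weighted total variation penalties can go. For diagonal covariances, bounded parameters and an unrestricted number of components, the smallest separation at which some continuous weight is stable under perturbations of size $\varepsilon$ is $(\ln\frac1\varepsilon)^{-1/4}$, up to a factor $(\ln\ln\frac1\varepsilon)^{\pm1/2}$.

## 1 Introduction

Likelihood and moment methods for GMMs solve non-convex problems, and usually take the number of components as an input. The BLASSO [4, 5] replaces them by one convex program over measures. Giard, De Castro and Marteau [1] showed that this approach can accommodate unknown, component-specific covariances. Their guarantees have two restrictions, both discussed in their section on open problems. The covariances must be diagonal, and the components must be separated by a large constant, however many observations are available.

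This paper removes both restrictions at once, and identifies how fast the separation may vanish.

### 1.1 Continuous sparse regression with full covariances

A component is described by a *particle* $x=(t,\Sigma)$, where $t\in\mathbb R^d$ and $\Sigma$ is positive semidefinite. For a measure $\mu$ on particles, put $\Phi\mu=\int\mathcal N(t,\Sigma)\,d\mu(t,\Sigma)$. We observe independent $X_1,\dots,X_n$ with law $\Phi\mu^0$, where
$$\mu^0=\sum_{j=1}^sa_j\delta_{x_j},\qquad a_j>0,\qquad\sum_ja_j=1,$$
and the $x_j=(t_j,\Sigma_j)$ are distinct. A set of particles, or a measure carried by it, is *$\Delta$-separated* if its pairwise distances are at least $\Delta$ in the heat metric
$$\mathfrak h(x,x')=\max\{|t-t'|,\ \|\Sigma-\Sigma'\|_{\rm op}^{1/2}\}.$$

A weighted BLASSO minimizes a data fidelity term depending on $\Phi\mu$, plus a penalty $\kappa\int W\,d|\mu|$. The choice of $W$ is essential because $\Phi$ is not injective. For $0\preceq H\preceq\Sigma$, the law $\mathcal N(t,\Sigma)$ is the mixture of the laws $\mathcal N(t',\Sigma-H)$ with $t'\sim\mathcal N(t,H)$, and only the penalty can choose between these representations. The weight of [1] penalizes the loss of variance. Ours penalizes the spread of the means.

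### 1.2 Related works

**Convex programs.** With a known common covariance, the separation required by the BLASSO may vanish as $n$ grows [3]. Unknown diagonal covariances are treated in [1], and an algorithm for that program is studied in [2]. Semidefinite relaxations for fitting mixtures appear in [11], where atoms are extracted under a rank condition on the computed solution. Our certificates follow the interpolation method of [5, 6, 7]. From [1] we take the normalization of features by a weight and the semi-distance defined by the logarithm of the kernel.

**Non-convex methods.** Moment methods learn mixtures of a fixed number of arbitrary Gaussians [10]. Nguyen, Le, Rinaldo and Ho [9] obtain minimax rates in terms of a heat distance equivalent to $\mathfrak h$. For fixed $s$ they reach polynomially small separations, with a non-convex estimator that requires a bound on $s$.

**Complex frequencies.** Jin, Peng and Wang [8] observed that evaluating the Fourier transform on a diagonal of the complex plane exchanges the roles of the mean and the variance. They used this to estimate a univariate null component in multiple testing. Our features are the multivariate version of their transform. Our lower bound uses the classical Appell transformation [15]. Related transformations are applied to identifiability in [12].

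**Positioning.** To our knowledge, no convex program over mixing measures was known to recover every finite GMM with unknown covariances. We also know of no resolution bound valid for all weights $W(t,\Sigma)$.

### 1.3 Contributions

**Theorem 1.1 (Recovery of every mixture, informal).** *Fix $d$ and a sequence $b_n\to\infty$. The program $(\mathcal P_\kappa)$ of Section 2 has a deterministic tuning with the following property. For every finite GMM, with probability tending to one, each solution has exactly $s$ atoms. Their positions and the moduli of their masses estimate $(x_j,a_j)_j$ with error $o(b_n/\sqrt n)$.*

**Theorem 1.2 (Vanishing separation, informal).** *Fix $d$, bounds on the parameters, and $\alpha\in(0,1/2)$. Exact recovery of $s$ holds with high probability, uniformly over mixtures with $\min_ja_j\gtrsim n^{-1/2+\alpha}$ and separation $1\ge\Delta\gtrsim s^2(\ln n)^{-1/4}$. The error on component $j$ is $O(n^{-1/2+\alpha}/a_j)$. For separated means, or in the diagonal model, $s^2$ can be replaced by $\sqrt{\ln 2s}$.*

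**Theorem 1.3 (Resolution limit, informal).** *Consider the diagonal model on a fixed box, with $s$ unrestricted, and let $L=\ln(1/\varepsilon)$ be large. Call a probability measure a competitor if its penalty is at most that of $\mu^0$ and its mixture is within $\varepsilon$ of $\Phi\mu^0$ in total variation.*

- *If $\Delta\gtrsim L^{-1/4}(\ln L)^{1/2}$, then for our weight all competitors of all $\Delta$-separated targets are within $\varepsilon^{1/5}$ of the target.*
- *If $\Delta\lesssim L^{-1/4}(\ln L)^{-1/2}$, then for every continuous weight some $\Delta$-separated target has a competitor at distance at least $L^{-3}$.*

The precise statements are Corollaries 3.4 and 3.3 and Theorem 5.1.

**Comparison with the state-of-the-art rates.** In [1], the uniform rate for the weights is $n^{-1/6}$, and exact sparsity holds beyond a sample size that depends on the target in an unspecified way. At any fixed separation, Theorem 3.2 gives exact sparsity and the rate $n^{-1/2}$, uniformly and from an explicit sample size.

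There is a price. That sample size is exponential in $\Delta^{-4}$ and in the squared radius of the set of means, whereas the uniform bounds of [1] do not depend on this radius. Theorem 1.3 shows that, for unrestricted $s$, no other weight improves the exponent $4$ in a stability bound.

**Outline.** Section 2 defines the estimator, and Section 3 states its guarantees. Section 4 presents the certificates, Section 5 the resolution limit, and Section 6 open problems. Proofs are in the appendix. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Statistical modeling

### 2.1 Model and estimator

The particles belong to a known compact convex set
$$\mathcal X\subset\{(t,\Sigma):|t|\le R,\ 0\preceq\Sigma\preceq\bar vI\}.$$
Singular covariances are allowed. Fix $\lambda>0$, and for $y\in\mathbb R^d$ set
$$\hat m_n(y)=\frac1n\sum_{k=1}^ne^{(1+\mathrm i)\sqrt\lambda\,y\cdot X_k},\qquad M_x(y)=\exp\big((1+\mathrm i)\sqrt\lambda\,y\cdot t+\mathrm i\lambda\,y^T\Sigma y\big).$$
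Since $(1+\mathrm i)^2=2\mathrm i$, we have $\mathbb E\,\hat m_n=\sum_ja_jM_{x_j}$. The covariance enters only through a phase.

Let $\gamma=\mathcal N(0,I)$, and equip $L^2(\gamma)$ with $\langle f,g\rangle=\int\bar fg\,d\gamma$. Our weight is
$$W(x)=\|M_x\|=e^{\lambda|t|^2}.$$
Let $P$ be multiplication by the indicator of $\{|y|\le T\}$, where $T=4\sqrt\lambda R+\sqrt d$. The estimator is any solution of
$$\min_\mu\ \frac12\Big\|P\Big(\hat m_n-\int M_x\,d\mu(x)\Big)\Big\|^2+\kappa\int W\,d|\mu|\tag{$\mathcal P_\kappa$}$$
over complex Radon measures on $\mathcal X$. The objective is convex, coercive and weak* lower semicontinuous, so solutions exist.

We reparameterize by $\nu=W\mu$, and write
$$\psi_x=\frac{M_x}{W(x)},\qquad\psi_j=\psi_{x_j},\qquad\Psi\nu=\int P\psi_x\,d\nu(x),\qquad\nu^0=\sum_j\omega_j\delta_{x_j},$$
where $\omega_j=W(x_j)a_j\ge a_j$. The penalty becomes $\kappa\|\nu\|_{\rm TV}$. The noise is $\Gamma_n=P\hat m_n-\Psi\nu^0$.

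**Lemma 2.1 (Noise).** *With $\mathcal E=\lambda(R^2+\bar vT^2)$, we have $\mathbb E\|\Gamma_n\|^2\le e^{2\mathcal E}/n$.*

### 2.2 Kernel and semi-distance

Define $K(x,x')=\langle\psi_x,\psi_{x'}\rangle$ and $\mathfrak d(x,x')^2=-2\ln|K(x,x')|$.

**Lemma 2.2.** *Put $u=t'-t$, $A=2\lambda(\Sigma'-\Sigma)$ and $b=\sqrt\lambda\,(u+A(t+t'))$. Then*
$$\mathfrak d(x,x')^2=\lambda|u|^2+\tfrac12\ln\det(I+A^2)+b^T(I+A^2)^{-1}b.\tag{1}$$

Any two distinct particles therefore decorrelate as $\lambda\to\infty$. The kernel of [1] lacks this property, whatever its bandwidth.

## 3 Estimation guarantees

Let $D=D_0+4\ln s$, where $D_0\ge2$ is a sufficiently large universal constant.

**Assumption 1.** We have $\lambda R^2\ge D$, and every $x\in\mathcal X$ satisfies $\mathfrak d(x,x_j)^2<D$ for at most one $j$.

**Lemma 3.1.** *Let $0<\Delta\le2R$ and $\lambda\Delta^2\ge4D$. Assumption 1 holds in each of the following cases.*

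- *(a) $|t_j-t_l|\ge\Delta$ for all $j\ne l$.*
- *(b) $\mu^0$ is $\Delta$-separated, all covariances in $\mathcal X$ are diagonal, and all coordinates of the means in $\mathcal X$ are at least $\Delta/2$.*
- *(c) $\mu^0$ is $\Delta$-separated and $\lambda\Delta^2\ge2e^{D_0}s^4$.*

The last condition in (b) is obtained by translating the data and enlarging $R$.

**Theorem 3.2 (Exact sparsity and estimation error).** *There are universal $c_1,C>0$ with the following property. Suppose that Assumption 1 holds, $\kappa\le c_1\min_ja_j$ and $\|\Gamma_n\|\le c_1\kappa$. Then every solution of $(\mathcal P_\kappa)$ has exactly $s$ atoms. It can be written $\sum_j\hat a_j\delta_{(\hat t_j,\hat\Sigma_j)}$ with, for all $j$,*
$$\big||\hat a_j|-a_j\big|+a_j\Big(\sqrt\lambda\,|\hat t_j-t_j|+\lambda\|\hat\Sigma_j-\Sigma_j\|_F\Big)\le C\kappa.$$
*The condition on $\Gamma_n$ holds with probability at least $1-e^{2\mathcal E}/(c_1^2\kappa^2n)$.*

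For fixed $\lambda$ and a fixed confidence level, one can thus take $\kappa$ of order $n^{-1/2}$. Letting $\lambda$ grow gives the next two results.

**Corollary 3.3.** *Fix $d$, $R\ge1$, $\bar v$ and $\alpha\in(0,1/2)$. There are $c',C'>0$, depending only on these, such that the following holds for $n\ge C'$, $\lambda=c'\sqrt{\ln n}$ and $\kappa=n^{-1/2+\alpha}$. Suppose that $\min_ja_j\ge C'\kappa$ and that, for some $\Delta\le1$, either*

- *$\mu^0$ is $\Delta$-separated and $\Delta\ge C's^2(\ln n)^{-1/4}$, or*
- *condition (a) or (b) of Lemma 3.1 holds and $\Delta\ge C'\sqrt{\ln2s}\,(\ln n)^{-1/4}$.*

*Then the conclusion of Theorem 3.2 holds with probability at least $1-C'n^{-\alpha}$.*

**Corollary 3.4.** *Fix $d$ and $b_n\to\infty$. There are deterministic $\mathcal X_n,\lambda_n,\kappa_n$ such that, for every finite GMM on $\mathbb R^d$, with probability tending to one, each solution has exactly $s$ atoms and*
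$$\max_j\Big(\big||\hat a_j|-a_j\big|+|\hat t_j-t_j|+\|\hat\Sigma_j-\Sigma_j\|_F\Big)=o(b_n/\sqrt n).$$

We also need a deterministic bound for measures that are not minimizers. Let $\mathcal W_1$ be the Wasserstein distance for the Euclidean metric $(|t-t'|^2+\|\Sigma-\Sigma'\|_F^2)^{1/2}$.

**Proposition 3.5 (Stability).** *Suppose that Assumption 1 holds and $\lambda\ge1$. For a probability measure $\mu$ on $\mathcal X$, let $Q=\sqrt s\,\|\Psi(W\mu-\nu^0)\|+\big(\int W\,d(\mu-\mu^0)\big)_+$. Then*
$$\mathcal W_1(\mu,\mu^0)\le C(1+\operatorname{diam}\mathcal X)\Big(sQ+\big(e^{\lambda R^2}Q\big)^{1/2}\Big).$$

## 4 Dual certificates

Assumption 1 is in force throughout this section.

### 4.1 Geometrical framework

The measure $|\psi_x|^2d\gamma$ is $\gamma_x=\mathcal N(2\sqrt\lambda t,I)$. For a complex polynomial $q$ in $y$, write $\|q\|_x=\|q\psi_x\|=\|q\|_{L^2(\gamma_x)}$. Derivatives of $\psi_x$ are polynomial multiples of $\psi_x$, so one estimate controls all the kernel derivatives we need.

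**Lemma 4.1 (Dimension-free decay).** *There is a universal $C_1\ge3$ such that, for polynomials $q,q'$ of degree at most $4$,*
$$|\langle q\psi_x,q'\psi_{x'}\rangle|\le C_1e^{-3\mathfrak d(x,x')^2/8}\|q\|_x\|q'\|_{x'}.$$

Put $\vartheta=C_1e^{-3D/8}$. The quantity $s^{3/2}\vartheta=C_1e^{-3D_0/8}$ can be made as small as we wish through $D_0$.

For a displacement $h=(u,H)$, and with $w=y-2\sqrt\lambda t_j$, define
$$\ell_{j,h}=(1+\mathrm i)\sqrt\lambda\,u\cdot w+4\mathrm i\lambda^{3/2}(Ht_j)\cdot w+\mathrm i\lambda(w^THw-\operatorname{tr}H).$$
Substitution gives a real linear form $\theta_j$ such that
$$\psi_{x_j+h}=e^{\mathrm i\theta_j(h)}\chi_h,\qquad\chi_h=\psi_j\exp\big(\ell_{j,h}-\lambda|u|^2\big).\tag{2}$$
The polynomial $\ell_{j,h}$ is centered under $\gamma_{x_j}$. It defines the Euclidean norm
$$|h|_j^2=\|\ell_{j,h}\|_{x_j}^2=\lambda|u|^2+|\sqrt\lambda u+4\lambda^{3/2}Ht_j|^2+2\lambda^2\|H\|_F^2.\tag{3}$$
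The *near regions* are the convex sets $\mathcal X_j^{\rm near}=\{x\in\mathcal X:|x-x_j|_j\le r\}$, where $r$ is fixed in Lemma 4.3. The *far region* is the rest of $\mathcal X$. Set $\zeta(x)=|x-x_j|_j^2$ on $\mathcal X_j^{\rm near}$, and $\zeta=r^2$ on the far region.

### 4.2 Construction of the certificates

Let $V_j=\{q\psi_j:\deg q\le2\}$, let $V=\bigoplus_jV_j$ be the Hilbert direct sum, and put $\bar p=\sum_j\psi_j$.

**Lemma 4.2 (Interpolation).** *For each $e=(e_j)_j\in V$ there is $p(e)$ in the range of $P$ with $\|p(e)\|\le\sqrt2\|e\|$ and $\langle p(e),f\rangle=\langle e_j,f\rangle$ for all $j$ and $f\in V_j$. Moreover, $p_0=p((\psi_j)_j)$ satisfies $\|p_0-\bar p\|\le9s^{3/2}\vartheta$.*

**Lemma 4.3 (Shape of nearby certificates).** *There are universal $r,\varepsilon_0,c_0\in(0,1)$ such that the near regions are disjoint, and every $p$ with $\|p-\bar p\|\le\varepsilon_0$ has the following properties.*

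1. *On the far region, $|\langle p,\psi_x\rangle|\le1-c_0$.*
2. *On $\mathcal X_j^{\rm near}$, the second derivative of $x\mapsto|\langle p,\psi_x\rangle|^2$ in any direction $h'$ is at most $-|h'|_j^2$.*

We take $D_0$ large enough that $\|p_0-\bar p\|\le\varepsilon_0/3$. For a complex measure $\nu$, define
$$Z_j(\nu)=\int_{\mathcal X_j^{\rm near}}e^{\mathrm i\theta_j(x-x_j)}(1+\ell_{j,x-x_j})\psi_j\,d\nu(x)-\omega_j\psi_j\ \in V_j.$$

**Proposition 4.4 (Global and local certificates).** *We have $\langle p_0,\psi_j\rangle=1$ for all $j$, and $|\langle p_0,\psi_x\rangle|\le1-c\zeta(x)$ on $\mathcal X$. Moreover,*
$$\|Z_j(\nu)\|\le\sup_{e\in V_j,\ \|e\|=1}|\langle p(e),\Psi(\nu-\nu^0)\rangle|+C\int\zeta\,d|\nu|.\tag{4}$$

## 5 The resolution limit

We now allow any weight. Let
$$\mathcal X_d=[-1,1]^d\times\{\operatorname{diag}(v_1,\dots,v_d):1\le v_k\le2\}.$$
For a continuous $W:\mathcal X_d\to\mathbb R$, define the *stability modulus*
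$$\mathfrak M(W,\Delta,\varepsilon)=\sup\Big\{\mathcal W_1(\mu,\mu^0):\ \int W\,d\mu\le\int W\,d\mu^0,\ \ \|\Phi\mu-\Phi\mu^0\|_{\rm TV}\le\varepsilon\Big\}.$$
Here $\mu$ and $\mu^0$ are probability measures on $\mathcal X_d$, and $\mu^0$ is $\Delta$-separated. This is the quantity that dual certificates control, as in Proposition 3.5. It does not depend on a choice of data fidelity term.

**Theorem 5.1.** *There are a universal $c_*>0$, and $c_d,C_d,L_d>0$ depending only on $d$, such that the following hold when $L=\ln(1/\varepsilon)\ge L_d$.*

1. *If $\Delta\ge C_dL^{-1/4}(\ln L)^{1/2}$, the weight $W(x)=\exp\big(c_d\sqrt L\,|t+(2,\dots,2)|^2\big)$ satisfies $\mathfrak M(W,\Delta,\varepsilon)\le\varepsilon^{1/5}$.*
2. *If $\Delta\le c_*L^{-1/4}(\ln L)^{-1/2}$, every continuous $W$ satisfies $\mathfrak M(W,\Delta,\varepsilon)>L^{-3}$.*

In item 2, the weight may depend on $\varepsilon$ and $\Delta$, and its size is unrestricted. The bound persists on any larger parameter set, in particular with full covariances.

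For a statistical reading, take $\varepsilon=n^{-2}$. Below the threshold, some separated target has a competitor at distance $(2\ln n)^{-3}$ whose penalty is no larger, and which $n$ observations cannot reliably distinguish from it.

## 6 Discussion and open problems

**Scope of the lower bound.** Theorem 5.1 concerns guarantees valid for all measures that fit the data and are penalized no more than the target. It is not a minimax bound over all estimators, and it does not assert that every exact minimizer fails. Its proof uses mixtures whose number of components grows with $L$. The optimal exponent for bounded $s$ remains open, as does the exact power of $\ln L$.

**Dependence on $s$ and $R$.** The factor $s^2$ comes from the slow growth of the determinant term in (1). We do not claim that it is optimal. A preliminary clustering might reduce the dependence on $R$.

**Algorithmic considerations.** Convexity alone does not give an efficient solver in high dimension. Adapting the particle methods of [2] to our oscillating features is a natural next step.

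# Appendix

We use three standard Gaussian facts. Let $Z\sim\mathcal N(0,I)$, and let $q$ be a complex polynomial of degree at most $k$.

- Hypercontractivity [13, Chapter 5] gives $\|q(Z)\|_4\le3^{k/2}\|q(Z)\|_2$.
- The Hermite expansion gives $\mathbb E|\nabla q(Z)|^2\le k\,\mathbb E|q(Z)|^2$ and $\mathbb E\|\nabla^2q(Z)\|_F^2\le k^2\,\mathbb E|q(Z)|^2$.
- Concentration gives $\mathbb P(|Z|>\sqrt d+\rho)\le e^{-\rho^2/2}$.

## A Properties of the kernel

### A.1 Proof of Lemma 2.1

Let $\varphi_z(y)=\mathbf 1_{|y|\le T}\,e^{(1+\mathrm i)\sqrt\lambda y\cdot z}$. For any probability measure $\mu$ on $\mathcal X$,
$$\int\|\varphi_z\|^2\,d\Phi\mu(z)=\iint_{|y|\le T}e^{2\sqrt\lambda y\cdot t+2\lambda y^T\Sigma y}\,d\gamma(y)\,d\mu(t,\Sigma)\le e^{2\mathcal E}.\tag{5}$$
The lemma follows, since $\Gamma_n$ is the centered average of the independent vectors $\varphi_{X_k}$. ∎

### A.2 Proof of Lemma 2.2

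Put $y=\sqrt\lambda(t+t')+z$. Up to a constant of modulus one,
$$\bar\psi_x\psi_{x'}\,d\gamma(y)=e^{-\lambda|u|^2/2}\,e^{\mathrm ib\cdot z+\mathrm iz^TAz/2}\,d\gamma(z).\tag{6}$$
The right side has integral $e^{-\lambda|u|^2/2}\det(I-\mathrm iA)^{-1/2}e^{-b^TGb/2}$, where $G=(I-\mathrm iA)^{-1}$. Take moduli and use $\operatorname{Re}G=(I+A^2)^{-1}$. ∎

### A.3 Proof of Lemma 3.1

First, $\lambda R^2\ge\lambda\Delta^2/4\ge D$. Fix $x\in\mathcal X$. By (1), $|t-t_j|\ge\Delta/2$ implies $\mathfrak d(x,x_j)^2\ge D$, which settles (a).

In cases (b) and (c), all indices but at most one satisfy $\mathfrak h(x,x_j)\ge\Delta/2$. It remains to treat such an index when $|u|<\Delta/2$. Then $A$ has an eigenvalue $a$ with $|a|\ge\lambda\Delta^2/2\ge2$.

In case (c), $\mathfrak d^2\ge\ln|a|\ge D$. In case (b), $a=A_{kk}$ for some $k$, and $|b_k|\ge\sqrt\lambda(2|a|-1)\Delta/2$. Since $(2|a|-1)^2\ge1+a^2$, we get $\mathfrak d^2\ge b_k^2/(1+a^2)\ge\lambda\Delta^2/4\ge D$. ∎

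### A.4 Proof of Lemma 4.1

Write $\mathfrak d=\mathfrak d(x,x')$. By (6), the complex measure $\bar\psi_x\psi_{x'}d\gamma/K(x,x')$ has the Laplace transform of a Gaussian with mean $2\sqrt\lambda t+\xi$ and covariance $I+E$, where
$$\xi=\sqrt\lambda u+\mathrm iGb,\qquad E=G-I.$$
Consequently, for every polynomial $f$,
$$\langle\psi_x,f\psi_{x'}\rangle=K(x,x')\int e^{\mathcal A}f\,d\gamma_x,\qquad\mathcal A=\xi\cdot\nabla+\tfrac12\operatorname{tr}(E\nabla^2).$$
Formula (1) gives $|\xi|\le2\mathfrak d$. Summing over the eigenvalues $a$ of $A$, it also gives
$$\|E\|_F^2=\sum\frac{a^2}{1+a^2}\le\sum\ln(1+a^2)\le2\mathfrak d^2.$$
On polynomials of degree at most $8$, the operator $\mathcal A$ lowers the degree and has $\|\cdot\|_x$-norm at most $C\mathfrak d$. Hence
$$|\langle\psi_x,f\psi_{x'}\rangle|\le C(1+\mathfrak d)^8e^{-\mathfrak d^2/2}\|f\|_x.$$
Take $f=\bar qq'$. Hypercontractivity gives $\|f\|_x\le81\|q\|_x\|q'\|_x$. Translation gives
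$$\|q'\|_x=\|e^{-2\sqrt\lambda u\cdot\nabla}q'\|_{x'}\le C(1+\sqrt\lambda|u|)^4\|q'\|_{x'}.\tag{7}$$
Finally, $(1+\mathfrak d)^{12}e^{-\mathfrak d^2/8}$ is bounded. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.2

Define $U:V\to L^2(\gamma)$ by $Ue=\sum_je_j$. Assumption 1 gives $\mathfrak d(x_j,x_l)^2\ge D$ for $j\ne l$, so Lemma 4.1 yields $\|U^*U-I\|\le s\vartheta$.

Since $\lambda R^2\ge D$, we have $\gamma_{x_j}(|y|>T)\le e^{-2D}$. Hölder's inequality and hypercontractivity then give $\|(I-P)f\|\le3e^{-D/2}\|f\|\le\vartheta\|f\|$ on $V_j$. Thus $\|(I-P)U\|\le\sqrt s\,\vartheta$, and $\Upsilon=U^*PU$ satisfies $\|\Upsilon-I\|\le2s\vartheta\le1/2$.

Set $p(e)=PU\Upsilon^{-1}e$. Then $U^*p(e)=e$, which is the interpolation property, and $\|p(e)\|^2=\langle e,\Upsilon^{-1}e\rangle\le2\|e\|^2$. For $e=(\psi_j)_j$,
$$\|p_0-\bar p\|\le\|PU\|\,\|\Upsilon^{-1}-I\|\sqrt s+\|(I-P)Ue\|\le9s^{3/2}\vartheta.\qquad∎$$

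### B.2 Proof of Lemma 4.3

*One particle.* Fix $j$. Let $\partial$ denote differentiation in a direction $h'=(u',H')$ with $|h'|_j=1$. Put $q=\ell_{j,h'}-2\lambda u\cdot u'$. By (2),
$$\partial\chi_h=q\chi_h,\qquad\partial^2\chi_h=(q^2-2\lambda|u'|^2)\chi_h,\qquad\partial^3\chi_h=(q^3-6\lambda|u'|^2q)\chi_h.$$
By (7) and hypercontractivity,
$$\|\partial^k\chi_h\|\le C\qquad(k\le3,\ |h|_j\le1).\tag{8}$$

Let $F(h)=\langle\psi_j,\chi_h\rangle$. Then $F(0)=1$ and $\partial F(0)=0$. Since $\int(\operatorname{Re}\ell_{j,h'})^2d\gamma_{x_j}=\lambda|u'|^2$, we also have $\operatorname{Re}\partial^2F(0)=-\|\ell_{j,h'}\|_{x_j}^2=-1$. So $\partial^2|F|^2(0)=-2$. By (8), there is a universal $r\in(0,1)$ such that
$$|F(h)|\ge\tfrac12,\qquad\partial^2|F|^2(h)\le-\tfrac32\qquad(|h|_j\le r).$$

*Near regions.* If $x=x_j+h\in\mathcal X_j^{\rm near}$, then $\mathfrak d(x,x_j)^2\le2\ln2<D$. Hence $\mathfrak d(x,x_l)^2\ge D$ for all $l\ne j$, and the near regions are disjoint. Write
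$$\langle p,\chi_h\rangle=F(h)+\sum_{l\ne j}\langle\psi_l,\chi_h\rangle+\langle p-\bar p,\chi_h\rangle.$$
By Lemma 4.1 and (8), the last two terms and their first two derivatives are at most $C(s\vartheta+\varepsilon_0)$ in modulus. Item 2 follows for $\varepsilon_0$ small and $D_0$ large.

*Far region.* Suppose that $\mathfrak d=\mathfrak d(x_j,x_j+h)\le1/2$. Then (1) gives $\|A\|_{\rm op}\le1$, and therefore $\|A\|_F^2\le4\mathfrak d^2$ and $|b|^2\le2\mathfrak d^2$. The vector in the middle term of (3) is $b-\sqrt\lambda Au$. Thus
$$|h|_j^2\le\big(1+(1+\sqrt2)^2+2\big)\mathfrak d^2\le9\mathfrak d^2.$$
Every far point therefore has $\mathfrak d(x,x_j)\ge r/3$ for all $j$. By Assumption 1, $|\langle p,\psi_x\rangle|\le e^{-r^2/18}+s\vartheta+\varepsilon_0$. This gives item 1. ∎

### B.3 Proof of Proposition 4.4

Interpolation gives $\langle p_0,\psi_j\rangle=1$ and $\langle p_0,\ell_{j,h}\psi_j\rangle=0$. So $|\langle p_0,\psi_x\rangle|^2$ has value $1$ and zero gradient at $x_j$. By Lemma 4.3, it is at most $1-|x-x_j|_j^2/2$ on $\mathcal X_j^{\rm near}$. Together with the far bound, this proves the first assertion.

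By (8), $\|\chi_h-(1+\ell_{j,h})\psi_j\|\le C|h|_j^2$ on each near region. Hence, for a unit vector $e\in V_j$ and every $x\in\mathcal X$, interpolation gives
$$\Big|\langle p(e),\psi_x\rangle-\mathbf 1_{\mathcal X_j^{\rm near}}(x)\,e^{\mathrm i\theta_j(x-x_j)}\langle e,(1+\ell_{j,x-x_j})\psi_j\rangle\Big|\le C\zeta(x).$$
On the far region this uses only $\|p(e)\|\le\sqrt2$. Integrate against $\nu-\nu^0$ and take the supremum over $e$ to obtain (4). ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 3.2

Let $\hat\mu$ be a solution, $\hat\nu=W\hat\mu$ and $\hat p=(P\hat m_n-\Psi\hat\nu)/\kappa$. First-order optimality states that
$$|\langle\hat p,\psi_x\rangle|\le1\ \text{ on }\mathcal X,\qquad\operatorname{Re}\langle\hat p,\Psi\hat\nu\rangle=\|\hat\nu\|_{\rm TV}.$$
In particular, $\hat\nu$ is carried by $\{x:|\langle\hat p,\psi_x\rangle|=1\}$.

*The dual solution is close to $\bar p$.* Put $g=\Gamma_n/\kappa$ and $\pi=\hat p-p_0$. Consider the nonnegative quantities
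$$B_1=\|\hat\nu\|_{\rm TV}-\operatorname{Re}\langle p_0,\Psi\hat\nu\rangle,\qquad B_2=\sum_j\omega_j\big(1-\operatorname{Re}\langle\hat p,\psi_j\rangle\big).$$
Their sum is $\operatorname{Re}\langle\pi,\Psi(\hat\nu-\nu^0)\rangle$, and $\Psi(\hat\nu-\nu^0)=\kappa(g-\hat p)$. Therefore
$$\frac{B_1+B_2}\kappa=\operatorname{Re}\langle\pi,g+\bar p-p_0\rangle-\|\pi\|^2+\sum_j\big(1-\operatorname{Re}\langle\hat p,\psi_j\rangle\big).$$
The last sum is at most $B_2/\kappa$, because $\kappa\le\min_j\omega_j$. With $c_1\le\varepsilon_0/3$, we obtain $\|\pi\|^2+B_1/\kappa\le\frac23\varepsilon_0\|\pi\|$. Hence
$$\|\hat p-\bar p\|\le\varepsilon_0,\qquad c\int\zeta\,d|\hat\nu|\le B_1\le\kappa.$$

*At most one atom per near region.* By Lemma 4.3, $\hat\nu$ has no mass in the far region. On each near region, $|\langle\hat p,\psi_x\rangle|^2$ is strictly concave and at most $1$. It thus equals $1$ at no more than one point.

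*Existence and accuracy of the atoms.* For a unit vector $e\in V_j$, we have $|\langle p(e),\bar p\rangle|=|\langle e,\psi_j\rangle|\le1$, so $|\langle p(e),g-\hat p\rangle|\le C$. By (4), $\|Z_j(\hat\nu)\|\le C\kappa$. This is at most $a_j/2$ if $c_1$ is small.

If $\mathcal X_j^{\rm near}$ contained no atom, this norm would equal $\omega_j\ge a_j$. So it contains exactly one atom $\hat\omega_j\delta_{\hat x_j}$. Since $\psi_j\perp\ell_{j,h}\psi_j$,
$$\big||\hat\omega_j|-\omega_j\big|\le C\kappa,\qquad|\hat\omega_j|\,|\hat x_j-x_j|_j\le C\kappa,\qquad|\hat\omega_j|\ge a_j/2.$$
The bounds on the means and covariances follow from (3). For the weights, use $\hat a_j=\hat\omega_j/W(\hat x_j)$, $W\ge1$ and
$$|W(x)^{-1}-W(x_j)^{-1}|\le\sqrt\lambda\,|t-t_j|\le|x-x_j|_j.\tag{9}$$
The probability bound follows from Lemma 2.1 and Markov's inequality. ∎

### C.2 Proofs of the corollaries

We have $\mathcal E\le\lambda R^2+32\bar v\lambda^2R^2+2\bar v\lambda d$. For Corollary 3.3, choose $c'$ so that $\mathcal E\le\frac\alpha2\ln n$ for large $n$. Then apply Lemma 3.1 and Theorem 3.2.

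For Corollary 3.4, let $\mathcal X_n=\{|t|\le\lambda_n,\ 0\preceq\Sigma\preceq\lambda_nI\}$. Let $\lambda_n\to\infty$ so slowly that $\lambda_n^2e^{\mathcal E_n}\le\min(b_n,n^{1/4})$ for large $n$. Set $\kappa_n=\lambda_ne^{\mathcal E_n}/\sqrt n$.

A fixed mixture eventually lies in $\mathcal X_n$ and satisfies both Lemma 3.1(c) and $\kappa_n\le c_1\min_ja_j$. The failure probability is $O(\lambda_n^{-2})$, and $\kappa_n=o(b_n/\sqrt n)$. ∎

### C.3 Proof of Proposition 3.5

Let $\nu=W\mu$. By Proposition 4.4 and $\|p_0\|\le\sqrt{2s}$,
$$c\int\zeta\,d\nu\le\|\nu\|_{\rm TV}-\|\nu^0\|_{\rm TV}-\operatorname{Re}\langle p_0,\Psi(\nu-\nu^0)\rangle\le2Q.$$
Then (4) gives $\|Z_j(\nu)\|\le CQ$. Projecting on $\psi_j$ shows that $\nu(\mathcal X_j^{\rm near})\ge\omega_j-CQ$. With (9), this yields
$$\sum_j\big(a_j-\mu(\mathcal X_j^{\rm near})\big)_+\le CsQ+\int\sqrt\zeta\,d\nu.$$
Moving the mass of each near region to its center costs at most $\int\sqrt\zeta\,d\nu$. Filling the remaining deficits costs at most $\operatorname{diam}\mathcal X$ times the sum above. Finally, $\int\sqrt\zeta\,d\nu\le C(e^{\lambda R^2}Q)^{1/2}$ by Cauchy–Schwarz. ∎

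## D Proof of Theorem 5.1

The modulus is nonincreasing in $\Delta$, so in each item we take $\Delta$ equal to the stated bound. Throughout, $L$ is large. Covering by cells of size $\Delta\times\Delta^2$ in each coordinate shows that a $\Delta$-separated set has at most $L^d$ points.

### D.1 Upper bound

Translate the means by $(2,\dots,2)$, and take $R=3\sqrt d$, $\bar v=2$ and $\lambda=c_d\sqrt L$. Choose $c_d$ so that $\mathcal E\le L/50$. Since $D\le D_0+4d\ln L$, Lemma 3.1(b) applies when $C_d$ is large.

For $\mu,\mu^0$ as in the definition of $\mathfrak M$, Cauchy–Schwarz and (5) give
$$\|\Psi(W\mu-\nu^0)\|\le\int\|\varphi_z\|\,d|\Phi\mu-\Phi\mu^0|(z)\le\sqrt{2\varepsilon}\,e^{\mathcal E}.$$
Proposition 3.5 bounds $\mathcal W_1(\mu,\mu^0)$ by $C\sqrt d\,s^{3/2}e^{\mathcal E}\varepsilon^{1/4}\le\varepsilon^{1/5}$. ∎

### D.2 Lower bound

Freezing the last $d-1$ coordinates reduces the problem to $d=1$ and $\mathcal X=[-1,1]\times[1,2]$, with points $(t,v)$. Suppose, for a contradiction, that $\mathfrak M\le\eta:=L^{-3}$.

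Stability provides a certificate for each separated set, and differences of certificates solve the heat equation. We will find a variance level at which all these differences oscillate at nearly one frequency. A suitably spaced row of particles then imposes signs that such oscillations cannot have.

**Step 1: certificates from stability.** For a bounded function $p$, let $h_p(t,v)=\int p\,d\mathcal N(t,v)$. It solves $\partial_vh_p=\frac12\partial_t^2h_p$.

Let $S$ be $\Delta$-separated and let $\mu^0$ be uniform on $S$. Write $\operatorname{dist}$ for Euclidean distance. Any probability measure $\mu$ with $\int W\,d(\mu-\mu^0)\le0$ satisfies
$$\int\operatorname{dist}(\cdot,S)\,d\mu\le\eta+\frac\eta\varepsilon\|\Phi\mu-\Phi\mu^0\|_{\rm TV}.$$
Indeed, if the norm exceeds $\varepsilon$, apply the hypothesis to the point of the segment $[\mu^0,\mu]$ at which it equals $\varepsilon$. Therefore
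$$\max_\mu\ \inf_{\theta\ge0,\ \|p\|_\infty\le\eta/\varepsilon}\Big[\int\operatorname{dist}(\cdot,S)\,d\mu-\int(\theta W-h_p)\,d(\mu-\mu^0)\Big]\le\eta.$$
The bracket is affine and continuous in each argument, and the probability measures form a compact convex set. The minimax theorem [14] lets us exchange max and inf. So some pair $(\theta,p)$ makes the bracket at most $2\eta$ for all $\mu$.

Replacing $\theta$ by $\theta_S=\theta+\eta/(1+2\|W\|_\infty)$ raises this bound to at most $3\eta$. Now take Dirac masses for $\mu$. We obtain $h_S=h_p/\theta_S+\text{const}$ such that $g_S=W-h_S$ satisfies $\theta_Sg_S\ge\operatorname{dist}(\cdot,S)$ on $\mathcal X$, and $\theta_Sg_S$ has mean $3\eta$ on $S$. Thus $\theta_Sg_S\le\eta':=3L^{-2}$ on $S$.

Let $\tau=c_2L^{-1/2}$, with a universal $c_2\le1/9$ chosen in Step 3. Let $S_0=\mathcal X\cap(\Delta\mathbb Z\times\tau\mathbb Z)$, a union of horizontal rows. It is $\Delta$-separated because $\Delta^2=o(\tau)$. Let $\mathcal S$ be the family of $\Delta$-separated sets containing $S_0$.

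The infimum of $\theta_S$ over $\mathcal S$ is positive. After rescaling $W$, we may assume that it equals $1$. Then $g_S\ge0$ on $\mathcal X$ and $g_S\le\eta'$ on $S$ for every $S\in\mathcal S$. Moreover, some $S_*\in\mathcal S$ has $g_{S_*}\ge\frac12\operatorname{dist}(\cdot,S_*)$.

Define $\mathcal U=\{h_S-h_{S'}:S,S'\in\mathcal S\}$. Since $h_S-h_{S'}=g_{S'}-g_S$ on $\mathcal X$,
$$h_S-h_{S'}\ge-\eta'\ \text{ on }S,\qquad|h_S-h_{S'}|\le\eta'\ \text{ on }S_0.\tag{10}$$
The second bound controls the additive constants. Each $u\in\mathcal U$ is therefore of the form $h_q$ with $\|q\|_\infty\le4\eta/\varepsilon+\eta'\le e^L$.

**Step 2: a window of moderate growth.** Let
$$m(v)=\sup_{u\in\mathcal U}\big(|u(0,v)|+|\partial_tu(0,v)|\big).$$
This function is continuous and at most $2e^L$ on $[1,2]$.

Take $v'$ halfway between two rows of $S_0$, with $|v'-3/2|\le\tau/2$. Points of $S_*$ are at Euclidean distance at least $\Delta^2$ from each other. So one point $x$ among $(0,v')$ and $(0,v'+\Delta^2/2)$ has $\operatorname{dist}(x,S_*)\ge\Delta^2/4$. For $S=S_0\cup\{x\}\in\mathcal S$, we get
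$$(h_S-h_{S_*})(x)\ge\Delta^2/8-\eta'\ge1/L.$$

Put $\phi(v)=50L(v-3/2)^2$, and let $v_0$ maximize $me^{-\phi}$ on $[1,2]$. The maximum is at least $e^{-50}/L$. Hence $|v_0-3/2|<1/4$ and $M:=m(v_0)\ge c/L$.

Let $f$ be $u(0,\cdot)$ or $\partial_tu(0,\cdot)$, with $u\in\mathcal U$. It is holomorphic for $\operatorname{Re}v>0$, and bounded by $Ce^L$ on the disc $|v-v_0|\le1/4$. The function $fe^{\phi(v_0)-\phi}/M$ has modulus at most $1$ on the real diameter, and at most $e^{CL}$ on the disc.

Apply the maximum principle to its log-modulus in each half-disc. For $|v-v_0|\le1/8$, the harmonic measure of the arc is at most $C|\operatorname{Im}v|$. We obtain
$$|f(v)|\le Me^{CL|v-v_0|}\qquad(v\in\mathbb C,\ |v-v_0|\le1/8).$$
For real $v$ with $|v-v_0|\le L^{-1/2}$, Cauchy's estimates give $|f^{(k)}(v)|\le k!\,L^{k/2}Me^{C\sqrt L}$.

The function $u$ is entire in $t$, and $\partial_t^{2k}u=(2\partial_v)^ku$. Summing its Taylor series at $t=0$, with $(2k)!\ge2^k(k!)^2$, gives
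$$|u(t,v)|\le M\exp\big(C_2\sqrt L\,(1+t^2)\big)\qquad(t\in\mathbb R,\ |v-v_0|\le L^{-1/2}).\tag{11}$$
The universal constant $C_2$ does not depend on $c_2$ or $c_*$.

**Step 3: Appell transformation.** For $\sigma\in[1/10,1]$, set
$$\tilde u(y,\sigma)=\sigma^{-1/2}e^{-y^2/(2\sigma)}\,u\Big(\frac{\sqrt\tau\,y}\sigma,\ v_0+\tau-\frac\tau\sigma\Big).$$
Differentiation shows that $\partial_\sigma\tilde u=\frac12\partial_y^2\tilde u$.

Choose $c_2=1/(1600(C_2+1))$ and $Y=1/(20\sqrt\tau)$. Points with $|y|\le2Y$ correspond to points of $\mathcal X$. By (11),
$$|\tilde u(y,\sigma)|\le4Me^{C_2\sqrt L-y^2/4},\qquad\|\tilde u(\cdot,\sigma)\|_{L^2(|y|>Y)}\le CMe^{-\sqrt L}.\tag{12}$$
From now on, norms are those of $L^2(\mathbb R)$, and $\mathcal F$ is the unitary Fourier transform in $y$. Bounded solutions evolve by the heat semigroup, so for all $\sigma,\sigma'\in[1/10,1]$,
$$\|\tilde u(\cdot,\sigma')\|^2=\int e^{-(\sigma'-\sigma)\xi^2}|\mathcal F\tilde u(\xi,\sigma)|^2\,d\xi.\tag{13}$$
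Define $N(\sigma)=\sup_{u\in\mathcal U}\|\tilde u(\cdot,\sigma)\|$ and $F=-\ln N^2$. By (13), $F$ is concave and nondecreasing.

By (12), $N(1/10)\le CMe^{C_2\sqrt L}$. Heat smoothing gives $|\tilde u(0,1)|+|\partial_y\tilde u(0,1)|\le C\|\tilde u(\cdot,1/2)\|$, so $N(1/2)\ge c\sqrt\tau M\ge cL^{-5/4}$. It follows that the slopes of $F$ on $[1/5,1/2]$ are at most $C\sqrt L$, and that
$$\eta'+Me^{-\sqrt L}=o(N(\sigma))\qquad\text{uniformly for }\sigma\le1/2.\tag{14}$$

**Step 4: the frequency is large.** Put
$$\Delta'=\Delta/\sqrt\tau=c_*/\sqrt{c_2\ln L}.$$
Some row of $S_0$ corresponds to a value $\sigma_*\in[1/3,1/2]$. Its points have spacing at most $\Delta'$ in $y$ and extend beyond $[-Y,Y]$. At these points $|\tilde u|\le2\eta'e^{-y^2/2}$, by (10).

Integrating $\partial_y\tilde u$ between consecutive points, and using (12) and (14), we obtain
$$\|\tilde u(\cdot,\sigma_*)\|\le2\Delta'\|\partial_y\tilde u(\cdot,\sigma_*)\|+o(N(\sigma_*)),$$
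uniformly in $u$. If $\|\tilde u(\cdot,\sigma_*)\|\ge N(\sigma_*)/2$, then $\|\partial_y\tilde u\|\ge\|\tilde u\|/(4\Delta')$ at $\sigma_*$.

Apply Jensen's inequality in (13), and take the supremum over such $u$. This gives $F(\sigma_*)-F(\sigma)\ge(\sigma_*-\sigma)/(4\Delta')^2$ for all $\sigma<\sigma_*$. By concavity, all slopes of $F$ to the left of $\sigma_*$ are at least $(4\Delta')^{-2}$.

**Step 5: a level with nearly one frequency.** Let $I=[\sigma_*-1/15,\sigma_*-1/30]\subset[1/5,1/2]$. The corresponding variance levels lie between $2\tau/15$ and $3\tau/4$ below the row of Step 4. They are thus at distance at least $\Delta^2$ from every row of $S_0$.

On $I$, the ratio of the extreme slopes of $F$ is at most $\sqrt L$. Split $I$ into $\lceil\ln L\rceil$ equal intervals. On one of them, $J$, all slopes lie in $[B,2B]$ for some $B\ge(4\Delta')^{-2}$. We have $|J|\ge c/\ln L$, and $B|J|\ge1$ if $c_*$ is small.

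Divide $J$ into $k=\lceil\sqrt{B|J|}\rceil+1$ intervals of length $\rho=|J|/k$. The $k-1$ quantities $2F(\sigma)-F(\sigma+\rho)-F(\sigma-\rho)$ at the interior nodes sum to at most $\rho B\le k-1$. So one of them, at a node $\sigma_1$, is at most $1$. Put
$$\beta^2=\frac{F(\sigma_1+\rho)-F(\sigma_1-\rho)}{2\rho}\in[B,2B],\qquad N_1=N(\sigma_1).$$
Then $N(\sigma_1\pm\rho)^2\le e^{1/2\mp\rho\beta^2}N_1^2$. By (13), every $u\in\mathcal U$ satisfies
$$\int\cosh\big(\rho(\xi^2-\beta^2)\big)\,|\mathcal F\tilde u(\xi,\sigma_1)|^2\,d\xi\le e^{1/2}N_1^2.$$
Since $\cosh z\ge z^2/2$ and $1/\rho\le3\sqrt{B/|J|}$,
$$\|(\partial_y^2+\beta^2)\tilde u(\cdot,\sigma_1)\|\le2N_1/\rho\le C\beta\sqrt{\ln L}\,N_1.\tag{15}$$

**Step 6: a row that cannot be certified.** Choose $\ell\in[\Delta',\Delta'+2\pi/\beta]$ with $\beta\ell\in\pi/2+2\pi\mathbb Z$. Then $\ell\le C\Delta'$. Add to $S_0$ the points corresponding to $(y,\sigma_1)$ with $y\in\ell\mathbb Z$ and $|y|\le2Y$. The resulting set $S$ belongs to $\mathcal S$.

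Take $S',S''\in\mathcal S$ such that the transform of $h_{S'}-h_{S''}$ has norm at least $2N_1/3$ at $\sigma_1$. By the triangle inequality, one of $h_S-h_{S'}$ and $h_S-h_{S''}$ has a transform $w=\tilde u(\cdot,\sigma_1)$ with $\|w\|\ge N_1/3$. By (10), $w\ge-3\eta'e^{-y^2/2}$ on the new row.

Consider a block $\Omega=[y_0,y_0+4\ell]$, with $y_0\in4\ell\mathbb Z$, that meets $[-Y,Y]$. Variation of constants gives real $a,b$ such that, on $\Omega$,
$$\big|w(y)-a\cos\beta(y-y_0)-b\sin\beta(y-y_0)\big|\le\beta^{-1}\int_\Omega|w''+\beta^2w|.$$
At $y_0$, $y_0+\ell$, $y_0+2\ell$ and $y_0+3\ell$, the sinusoid takes the values $a,b,-a,-b$. The lower bounds on $w$ at these four points therefore control both $|a|$ and $|b|$. Hence
$$\sup_\Omega|w|\le3\beta^{-1}\int_\Omega|w''+\beta^2w|+6\eta'\sup_\Omega e^{-y^2/2}.$$
Square this inequality, apply Cauchy–Schwarz, and sum over the blocks. With (12), (14) and (15), we find
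$$\frac{N_1}3\le\|w\|\le\frac{C\ell}\beta\|w''+\beta^2w\|+o(N_1)\le\big(Cc_*+o(1)\big)N_1.$$
This is impossible for a small universal $c_*$ and large $L$. ∎
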